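# Trend or Season: Conditional Lower Bounds for Computing the BASTION Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

BASTION (Cho and Matteson, 2026) decomposes a series of length $N$ using horseshoe priors, an outlier term and stochastic volatility. Each sweep of its Gibbs sampler takes time linear in $N$. We study the worst-case cost of the posterior itself. For the full model with one seasonal period $k$, we ask only whether the trend moved across a given window, when one answer has posterior probability at least $0.99$. We prove three results. (1) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm answers this question, either for any fixed $k\ge4$ with data written in binary, or for growing $k$ with data bounded by $N$. (2) Under the randomized Weak Exponential Time Hypothesis, time $N^{O(k^{1-\varepsilon})}$ does not suffice for any $\varepsilon>0$. This holds even for data bounded by $N$ and $k\le(\log N)^\beta$, for any $\beta>0$. (3) When the prior is truncated to a polynomial range, the lower bounds for bounded data persist, and time $N^{O(k)}$ suffices.

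## 1 Introduction

Seasonal adjustment is used in economics, energy and epidemiology to decide whether an observed change belongs to the trend or to the seasonal pattern. Bayesian methods attach a probability to that decision. BASTION (Cho and Matteson, 2026) does so while allowing abrupt changes, outliers and time-varying noise.

Its authors give identifiability conditions and a Gibbs sampler with linear cost per sweep. They do not bound the number of sweeps. A natural improvement would be an algorithm that provably approximates the posterior in linear, or at least polynomial, time.

We show that no such worst-case guarantee is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also determine, under a stronger complexity hypothesis, how the cost depends on the period. For data and priors of polynomial range, the exponent of $N$ is at most $O(k)$ and cannot be reduced to $O(k^{1-\varepsilon})$. The hard instances are written entirely into the data, with all hyperparameters left unknown.

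The proof uses two features of the model. First, a common shift in two seasons can be explained by two second differences of the trend or by two seasonal differences, and the horseshoe charges nearly the same for both. Each such shift is therefore a binary choice. Second, stochastic volatility lets the remaining seasons go effectively unobserved for long stretches. Those seasons can then store sums of the choices.

Section 2 discusses earlier work, and Section 3 states the results. Section 4 builds the hard series, and Section 5 concludes. Full proofs are in Appendix A.

## 2 Related Work

With fixed weights, quadratic decompositions such as STR (Dokumentov and Hyndman, 2022) reduce to linear systems. Posterior modes remain tractable for many log-concave penalties (Aravkin et al., 2013). The horseshoe (Carvalho et al., 2010) is not log-concave. For general non-Gaussian models, Kitagawa (1987) filters and smooths on a grid, and our upper bound is an error analysis of that method.

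Approximate Bayesian inference is known to be hard when the model is part of the input (Dagum and Luby, 1993; Liu, 2026). The closest result is that of Lerner and Parr (2001), who reduce Subset Sum to inference in switching linear Gaussian models. We borrow two of their ideas: a state that accumulates a subset sum, and a competing default explanation. Their instance is written into the model's parameters, and they derive no dependence on the state dimension. We know of no earlier hardness result for a fixed trend–seasonality prior.

Our layouts are versions of the connected embeddings of Marx (2010) and Karthik et al. (2024). Encoding constraints in digits goes back to Karp (1972). Bounding a posterior through a prior mass estimate is standard in contraction theory (Ghosal et al., 2000). The new step is a pair of marginal likelihood bounds that match within a factor $k^{O(1)}$ per cycle, however large the data are.

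## 3 Decomposition as a Computational Problem

Let $\mathrm{HS}(\lambda)$ be the law of $\lambda$ times the product of independent $C^+(0,1)$ and $N(0,1)$ variables. We use the model in Appendix B of Cho and Matteson (2026), with one seasonal component and the seasonal difference $1-B^k$:
$$y_t=T_t+S_t+\zeta_t+R_t,\qquad t=1,\dots,N .$$
Given the hyperparameters and volatilities, the following are independent:
$$
\begin{aligned}
T_t-2T_{t-1}+T_{t-2}&\sim \mathrm{HS}(\sigma_y\tau_T)\quad(t\ge3), & \zeta_t&\sim \mathrm{HS}(\sigma_y\tau_\zeta\xi_t),\\
S_t-S_{t-k}&\sim \mathrm{HS}(\sigma_y\tau_S)\quad(t>k), & R_t&\sim N(0,\sigma_y^2\nu_t^2).
\end{aligned}
$$
We call the trend differences *kinks* and the seasonal differences *steps*. Initially $S_1=0$ and $T_1,T_2,S_2\sim\mathrm{HS}(\sigma_y)$, and the second differences of $S$ at times $3,\dots,k$ are $\mathrm{HS}(\sigma_y\tau_S)$. Kinks, steps and these initial variables are the *innovations*.

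The scales satisfy $\tau_T,\tau_S\sim C^+(0,1/N)$ and $\tau_\zeta,\xi_t\sim C^+(0,1)$, and $\sigma_y$ has the prior $d\sigma_y/\sigma_y$. The process $\log\nu_t^2$ is a Gaussian AR(1) with mean $\mu\sim N(0,100)$, coefficient $\phi\sim\mathrm{Beta}(5,1.5)$ and innovation variance $\sigma_\nu^2\sim IG(1/2,1/2)$. We start it at stationarity.

Write $M$ for the joint measure of all variables and $\Pi(\cdot\mid y)$ for the posterior. To make inputs finite, we round the data to integers and condition on the rounded values. The letters $c,C$ denote positive absolute constants that may change from line to line.

**The attribution problem.** The input is $y$, $k$, two times $t,t'$ and a threshold $h\ge1$. The task is to decide which of the following holds, given that one does:
$$\text{YES: }\ \Pi(|T_{t'}-T_t|\ge 2h\mid y)\ge0.99,\qquad \text{NO: }\ \Pi(|T_{t'}-T_t|\le h\mid y)\ge0.99 .$$
One draw within total variation $0.1$ of the posterior gives the right answer with probability at least $0.89$. Our lower bounds therefore apply to every sampler.

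The prior *truncated at $\Lambda$* is the restriction of $M$ to the event that

- $\sigma_y,\tau_T,\tau_S,\tau_\zeta,\sigma_\nu,1-\phi$ and all $\sigma_y\nu_t$ lie in $[1/\Lambda,\Lambda]$, and
- $\mu$, all innovations and all $\zeta_t$ lie in $[-\Lambda,\Lambda]$.

### 3.1 Lower Bounds

A *gap formula* is a 3-CNF formula with $m$ clauses in which each variable occurs between one and $C$ times, and at most once per clause. It is either satisfiable, or every assignment violates at least $\gamma m$ clauses. For some constant $\gamma>0$, 3SAT with $m_0$ clauses reduces in polynomial time to gap formulas with $m_0(\log m_0)^{O(1)}$ clauses (Dinur, 2007; Papadimitriou and Yannakakis, 1991).

A *layout* of a formula is a bounded-degree graph, with a connected vertex set for each variable and a *home* vertex for each clause. The home must lie in the sets of all the clause's variables. The layout has *width* $w$ if it has $w$ vertices. It has *depth* $D$ if each vertex lies in at most $D$ sets and is home to at most $D$ clauses. Note that $wD\ge m$.

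**Theorem 1 (Encoding a formula).** *Let $\Phi$ be a gap formula with $m$ clauses and a layout of width $w$ and depth $D$. Let $k\ge2w+2$. There is an integer $A$ with*
$$D\le\log A\le C\,\frac{wD^2}{m}\log k$$
*such that the following holds for every integer $J\ge(\log A)^2$. A randomized algorithm, running in time polynomial in $N$, produces an attribution instance with period $k$, length $J\le N\le CJkwD$ and $|y_t|\le A^7$. With probability at least $0.98$, it is a YES instance if $\Phi$ is satisfiable and a NO instance otherwise.*

*The conclusion also holds for the prior truncated at any $\Lambda\ge A^7$, and for the posterior given the unrounded series.*

*Proof.* We convert $\Phi$ into subset-sum equations and write them into the series of Section 4. Posterior draws then nearly solve the equations. Appendix A.4 gives the details. ∎

**Corollary 1.1 (Fixed period).** *Fix $k\ge4$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm solves attribution in time polynomial in the binary length of the input.*

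*Proof.* Use one vertex, so $w=1$, $D=3m$ and $\log A=O(m)$. Take $J=\lceil(\log A)^2\rceil$. ∎

This covers quarterly and monthly series, but the data values are exponentially large. A growing period removes the need for such values.

**Corollary 1.2 (Bounded data).** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm solves attribution when $k$ is part of the input and $|y_t|\le N$. The same holds for the prior truncated at $N$.*

*Proof.* Use the variable–clause incidence graph, with each variable's set consisting of itself and its clauses. Then $w=O(m)$ and $D=3$. For $k=2w+2$ we get $A=m^{O(1)}$. Take $J=A^7$. ∎

For the dependence on $k$ we use the *randomized Weak Exponential Time Hypothesis* (Weak ETH). It states that for no $\delta>0$ can a bounded-error algorithm decide 3SAT with $m$ clauses in time $O(2^{m^{1-\delta}})$. This is weaker than the ordinary randomized ETH, whose refutation was announced in 2026; see MIT Hardness Group et al. (2026).

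**Corollary 1.3 (Dependence on the period).** *Assume randomized Weak ETH, and fix $\varepsilon\in(0,1)$ and $\beta>0$. No randomized algorithm solves attribution in time $N^{O(k^{1-\varepsilon})}$ on instances with $|y_t|\le N$ and $k\le(\log N)^\beta$. The same holds for the prior truncated at $N$.*

*Proof.* For $w$ a small power of $m$, there is a layout of depth $O(m\log w/w)$. It gives $\log N=O(m\log^3k/k)$. See Appendix A.5. ∎

### 3.2 A Nearly Matching Algorithm

**Theorem 2 (Grid smoothing).** *Let $k\ge2$, let the prior be truncated at $\Lambda\ge2$, and let $|y_t|\le\Lambda$. For $0<\varepsilon<1/2$, one can sample in time $(N\Lambda/\varepsilon)^{O(k)}$ a pair $(\tilde T,\tilde S)$ with the following property. It can be coupled with a posterior draw so that, with probability at least $1-\varepsilon$, all coordinates agree within $\varepsilon$.*

*Proof.* On a polynomially fine grid, the model is a mixture of hidden Markov models with $k+3$ state coordinates. See Appendix A.6. ∎

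With $\Lambda=N$, this solves attribution in time $N^{O(k)}$. For the truncated prior, the exponent $1-\varepsilon$ in Corollary 1.3 therefore cannot be raised to $1$.

## 4 Subset Sums from a Bayesian Perspective

### 4.1 The Series

A *cycle* consists of the times $jk+1,\dots,jk+k$, and time $jk+r$ belongs to *season* $r$. A *network* is a connected bounded-degree multigraph whose nodes, called *registers*, are seasons in $\{3,\dots,k\}$. Each edge $e=(r,r')$ has an integer *offset* $o_e$ and a possibly empty list of nonzero integer *items*. It represents the equation
$$x_{r'}-x_r=o_e+\sum_{a}\chi_a a,\qquad \chi_a\in\{0,1\}, \tag{1}$$
where $a$ runs over its items. The reversed edge has the negated offset and items.

The series consists of one initial cycle followed by $n$ *blocks* of 12 cycles. Some times are *marked* and have an integer *target*. Time 1 is marked with target 1. Within the blocks, seasons 1 and 2 are always marked. Their common target is the *level*, which starts at 0.

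- In a **rest**, the level is constant.
- In a **jump** with item $a$, the level increases by $a$ between the sixth and seventh cycles.
- A **reading** of register $r$ is a rest in which season $r$ of the last cycle is also marked.

Fix a closed walk $r_0,r_1,\dots$ that uses each edge once in each direction. A *tour* begins with a reading of $r_0$ with target $\rho_0=0$. For the $j$th directed edge $e$, it has a jump followed by a rest for each item of $e$. It then has a reading of $r_j$ with target $\rho_j=\rho_{j-1}-o_e$.

The level and $\rho_j$ return to 0 at the end of a tour. We repeat the tour $J$ times, so $n=Jn_0$, where $n_0$ is the number of blocks per tour.

Let $L=\log A$ and $s=L/(2\sqrt{\log k})$. The observations are drawn independently.

- At a marked time, $y_t$ is uniform on the target plus $[-\frac12,\frac12)$.
- At any other time, $y_t=e^{\ell}Z$. Here $\ell\sim N(5L,s^2)$ is conditioned on $[4L,6L]$, and independently $Z\sim N(0,1)$ is conditioned on $[-k,k]$.

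Let $q$ be their joint density. Let $\mathcal F$ be the event that every marked observation rounds to its target.

### 4.2 Posterior Concentration

Call $E_t=\zeta_t+R_t$ the *residual*. The *local innovations* of a block are its kinks and its steps in seasons 1 and 2. We say that a variable *exceeds* $b$ if its absolute value does. A *$b$-fault* is any of the following:

1. a rest in which a local innovation or a marked residual exceeds $b$;
2. a jump in which at least three local innovations exceed $b$;
3. a step in a season $r\ge3$ that exceeds $b$.

Let $F_b$ be the number of $b$-faults, and let $W=\prod a^{-4}$, with one factor per jump.

**Lemma 1 (Faults are expensive).** *If $20\le b\le\min|a|$ and $f\le n$ is a nonnegative integer, then $M(\mathcal F,\,F_b\ge f)\le k^{Cn}Wb^{-f/2}$.*

An *exact decomposition* is a pair $(T^\circ,S^\circ)$ that vanishes on the initial cycle and sums to the target at every later marked time. We also require $|T^\circ_t|,|S^\circ_t|\le A/8$, at most $3n$ nonzero steps, and nonzero kinks only at the last two times of cycles. Its *weight* is $W^\circ=\prod(1+|\theta^\circ|)^{-2}$, taken over its innovations $\theta^\circ$.

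**Lemma 2 (Volatility hides unmarked times).** *Let $A\ge k^{C}$ for a sufficiently large $C$, and let $n\ge L^2$. For any exact decomposition, the marginal density of $y$ under $M$ is at least $k^{-Cn}W^\circ q(y)$. This remains true after truncation at $\Lambda\ge A^7$.*

The lemmas are proved in Appendices A.1 and A.2. Since $q$ is supported on $\mathcal F$, Bayes' formula gives
$$\mathbb E_{y\sim q}\,\Pi(F_b\ge f\mid y)\le \frac{k^{Cn}}{W^\circ}M(\mathcal F,\,F_b\ge f)\le k^{Cn}\frac{W}{W^\circ}\,b^{-f/2}. \tag{2}$$
For rounded data, first integrate Lemma 2 over each rounding cell. Truncation only decreases the measure in Lemma 1, so (2) also holds for the truncated prior. Taking $f=0$ shows that $M(\mathcal F)<\infty$, so the posterior is almost surely proper.

### 4.3 Reading a Posterior Draw

Within a tour, let $x_r$ be minus the value of $S$ in season $r$ of the tour's first cycle. Call an edge $(r,r')$ *clean* in that tour if two conditions hold. No block in its forward traversal, including the readings at both ends, is a $b$-fault. No step in season $r$ or $r'$ exceeds $b$ during the tour.

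**Lemma 3 (Clean edges hold).** *Suppose $\mathcal F$ holds and $b\ge1$. For each clean edge there are bits $\chi_a$ such that the trend changes by $\chi_aa+O(k^2b)$ across each forward jump, and (1) holds with error $O(k^2n_0b)$.*

The proof is in Appendix A.3.

## 5 Conclusion

BASTION's linear cost per sweep cannot become a polynomial worst-case guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under randomized Weak ETH, grid smoothing has nearly the best exponent for the truncated model.

These are worst-case results. The hard series have extreme volatility, and they say nothing about mixing on typical applications. Three questions remain open here: whether the bounds hold without stochastic volatility, whether Theorem 2 holds without truncation, and whether time $g(k)N^{O(1)}$ is possible on bounded data for some rapidly growing function $g$.

# Supplementary Materials

## A Proofs

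Carvalho et al. (2010, Theorem 1) show that the $\mathrm{HS}(1)$ density lies between $\frac K2\log(1+4/x^2)$ and $K\log(1+2/x^2)$, where $K=(2\pi^3)^{-1/2}$. Let $\theta\sim\mathrm{HS}(\lambda)$ have density $p_\lambda$. For $x>0$ and every unit interval $I$, it follows that
$$p_\lambda(x)\le\lambda/x^2,\qquad \mathbb P(|\theta|>x)\le\lambda/x,\qquad \mathbb P(\theta\in I)\le C\lambda^{-1/2}. \tag{3}$$
Also $p_\lambda(x)\ge c/(1+x^2)$ for $1\le\lambda\le8$. Finally, any centered Gaussian scale mixture has density at most $1/|x|$ at $x$.

### A.1 Proof of Lemma 1

Condition on the hyperparameters, all $\nu_t$, the initial cycle, and all steps in seasons $r\ge3$. Put $\lambda=\max(1,\sigma_y\tau_T,\sigma_y\tau_S)$. The local innovations and residuals are then independent, and each residual is a centered Gaussian scale mixture.

Say that a block *fits* if its marked observations round to their targets. We bound each block's probabilities uniformly over all earlier blocks.

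**Rests.** Suppose $\lambda>1$. Each of the 24 observations in seasons 1 and 2 contains a new $\mathrm{HS}(\lambda)$ innovation with coefficient one. Successive conditioning and (3) give $\mathbb P(\text{fit})\le C\lambda^{-12}$. This is trivial for $\lambda=1$.

A given local innovation exceeds $b$ with probability at most $\lambda/b$. Given all other variables, a marked residual both exceeds $b$ and fits with probability at most $1/b$. So $\mathbb P(\text{fit, fault})\le Ck\lambda/b$. Taking a geometric mean with the first bound gives
$$\mathbb P(\text{fit})\le k^C\lambda^{-5},\qquad \mathbb P(\text{fit, fault})\le k^C\lambda^{-5}b^{-1/2}. \tag{4}$$

**Jumps.** Each local innovation acts on the 24 marked observations through an integer vector, its *column*. A kink at time $t_0$ has entries $(t-t_0+1)_+$. A step has entry 1 from its own time onward in its own season, and 0 elsewhere. Call a variable *large* if it exceeds $a'=|a|/(10^4k^2)$.

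*Claim: if the jump fits, then five marked residuals are large, or two large local innovations have linearly independent columns.*

Suppose not. The large local innovations then contribute a multiple of a single column. If it is a step column, consider the other season; otherwise consider season 1. On this season the past contributes an affine function of the cycle number. Adding the large innovations gives a function $g$ that is convex or concave.

The other local innovations contribute at most $(144k^2+12)a'$. So, except in at most four cycles, $g$ is within $\Delta=145k^2a'+\frac12$ of the target.

Choose two such cycles among the first six and two among the last six. Consider the three successive secant slopes of $g$. The outer two are at most $2\Delta$ in absolute value, and the middle one is at least $(|a|-2\Delta)/11$. The slopes are monotone, so
$$|a|\le24\Delta\le0.35|a|+12 .$$
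This contradicts $|a|\ge20$ and proves the claim.

The probability of fitting with five large residuals is at most $C(a')^{-5}\le k^Ca^{-4}/b$.

Now fix two local innovations with independent columns, and condition on everything else. The columns have a nonzero integer $2\times2$ minor, so the values of the pair that fit occupy area at most one. By (3), the probability that both are large and the block fits is at most $\lambda^2/(a')^4$.

If the jump is also a fault, some third local innovation exceeds $b$. This contributes a further factor $\lambda/b$. Summing over the $O(k^3)$ choices gives
$$\mathbb P(\text{fit})\le k^C\lambda^{3}a^{-4},\qquad \mathbb P(\text{fit, fault})\le k^C\lambda^{3}a^{-4}b^{-1/2}. \tag{5}$$

**Combining blocks.** There are at most $13kn$ possible faults, and so at most $k^{Cn}$ ways to specify $f\le n$ of them. Fix one choice, multiply (4) and (5) over the blocks, and then average over the steps in seasons $r\ge3$. Each specified step contributes at most $\lambda/b$.

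At least half of the blocks are rests. The total exponent of $\lambda$ is therefore at most $-5n/2+3n/2+f\le0$. This proves the bound $k^{Cn}Wb^{-f/2}$ conditionally on the hyperparameters, volatilities and initial cycle.

It remains to integrate over $\{y_1\in[\frac12,\frac32)\}$. The law of $y_1/\sigma_y$ is symmetric and does not depend on $\sigma_y$. So this event has $M$-measure $\frac12\log3<1$. ∎

### A.2 Proof of Lemma 2

We restrict the marginal likelihood integral in four stages. All restrictions lie within the truncation region when $\Lambda\ge A^7$.

**Hyperparameters.** Require $\sigma_y,\tau_T,\tau_S,\tau_\zeta\in[1,2]$ and
$$|\log\sigma_y+\mu/2-5L|\le1/k,\qquad \phi\le1/k,\qquad |\sigma_\nu/2-s|\le1/k .$$
This has prior mass at least $N^{-2}k^{-C}e^{-CL^2}\ge k^{-Cn}$, because $N=k(12n+1)$ and $n\ge L^2$.

**Trend and seasonality.** Call the last two kinks of each cycle *controlled*. Call a step controlled if its time is divisible by $k+1$, or if the corresponding step of $S^\circ$ is nonzero. There are $O(n)$ controlled innovations.

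At each controlled innovation, require the component to be within 1 of $T^\circ_t$ or $S^\circ_t$. Require every other innovation to be at most $k^2$ in absolute value.

These requirements reset the value and slope of $T-T^\circ$ to $O(1)$ in each cycle. They also reset each season of $S-S^\circ$ at least once in every $k+1$ cycles after the first. Both differences therefore stay $O(k^4)$, including in the initial cycle.

Given the past, each controlled innovation must thus lie in an interval of length 2 within $O(k^4)$ of $\theta^\circ$. This has probability at least $k^{-C}(1+|\theta^\circ|)^{-2}$. Each other requirement has probability at least $1-1/k$, by (3). The total probability is at least $k^{-Cn}W^\circ$.

**Volatility.** Put $\ell_t=\log(\sigma_y\nu_t)$. On $[-L,6L]^N$, the conditional mean of $\ell_t$ given its past is $5L+O(L/k)$. Its conditional standard deviation is $s(1+O(1/k))$.

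Each conditional log density therefore differs from that of $N(5L,s^2)$ by $O(L^2/(s^2k))=O((\log k)/k)$. At a total cost of $k^{-Cn}$, we may treat the $\ell_t$ as independent $N(5L,s^2)$ variables on this cube. The density of $y$ given $T$ and $S$ then factors over time.

**Observations.** Fix $y$ in the support of $q$. At a marked time, $y_t-T_t-S_t=O(k^4)$. The event $\{\ell_t\in[-L,0],\ |R_t|\le1\}$ has probability at least $k^{-C}$. The density of $\zeta_t$ is at least $c/(1+x^2)$, as one sees by restricting $\xi_t$ to $[1,2]$. So each of the $O(n)$ marked times contributes at least $k^{-C}$.

At an unmarked time, require $\ell_t\in[4L,6L]$ and $|\zeta_t|\le A/2$. The latter has probability at least $1-1/k$, since $\mathbb E|\zeta_t|^{1/2}\le C$. Now $|T_t+S_t+\zeta_t|\le A$ and $|y_t|\le kA^6$. The Gaussian density of $y_t$ is therefore at least
$$\exp\{-(kA^7+A^2/2)/A^8\}\ge1-1/k$$
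times the centered Gaussian density with standard deviation $e^{\ell_t}$.

The two conditioning events in the definition of $q$ each have probability at least $1-1/k$. Hence each unmarked time contributes at least $(1-1/k)^4$ times its density under $q$. Since $(1-1/k)^{4N}\ge e^{-Cn}$, the lemma follows. ∎

### A.3 Proof of Lemma 3

Consider a rest that is not a fault. Two consecutive observations in season 1 give $|T_{t+k}-T_t|\le1+3b$. The slope $T_t-T_{t-1}$ varies by at most $12kb$ within the block. So the slope is at most $13kb$ in absolute value, and $T$ varies by $O(k^2b)$.

Now consider a jump that is not a fault and lies between two such rests. If no kink exceeds $b$, the slope stays $O(kb)$ and the trend changes by $O(k^2b)$. Set $\chi_a=0$.

Otherwise, at most one step in seasons 1 and 2 exceeds $b$, so one of these seasons has no such step. Compare its last observation in the preceding rest with its first in the following rest. The data differ by $a+O(1)$, while the seasonal values and residuals differ by $O(b)$. The trend therefore changes by $a+O(k^2b)$ across the jump. Set $\chi_a=1$.

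At the reading of $r_j$ we have $T_t=\rho_j+x_{r_j}+O(n_0b)$. Subtract the readings at the two ends of the edge and use $\rho_j-\rho_{j-1}=-o_e$. Summing the changes of the trend over the blocks between them gives (1) with the stated error. ∎

### A.4 Proof of Theorem 1

**Preparing the layout.** For every $w$, one can construct in polynomial time a bounded-degree graph on $w$ vertices in which each set of $p\le w/2$ vertices has at least $cp$ outgoing edges (Dinur, 2007, Lemma 2.1). Add its edges to the layout, and discard loops and repeated edges.

If $p$ vertices are now deleted, the components of size at most $w/2$ have total size $O(p)$, because all their outgoing edges end at deleted vertices. So all but $O(p)$ vertices lie in a single, possibly empty, component.

Introduce a new variable $z$ whose set is the whole graph. Add the literal $\neg z$ to every clause.

**Words.** Properly color the layout's edges with $O(1)$ colors. An assignment to the variables at vertex $i$ determines a *word* $\omega_i$, which is an integer in base 20 with signed digits. It has one field of $D+1$ digits per color and a final field of $D$ digits.

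- The field with the color of edge $ij$ lists the values of the variables shared by $i$ and $j$, in a fixed order.
- The final field has one digit for each clause with home $i$. It is the sum of the clause's unnegated variables minus the sum of its negated ones.

Unused digits are zero. A clause with $p\ge1$ negated variables is satisfied exactly when its digit is at least $1-p$.

The word is a linear function of the assignment. Every coefficient is nonzero, because each variable at $i$ is shared with a neighbor or occurs in a clause with home $i$.

A *box* is the set of integers whose digits, in these $O(D)$ positions, lie in prescribed subintervals of $[-8,8]$ containing 0. A box is the set of subset sums of $O(D)$ numbers of the form $\pm20^p$, its *generators*. We will use the fact that $\sum_p d_p20^p=0$ with integers $|d_p|<20$ forces all $d_p=0$.

**The network.** Let $\kappa=wD/m\ge1$. We choose a small constant $\eta$, and then large integer constants $C_1$ and $C_2$, in that order. Set
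$$b_1=k^{C_1D},\qquad b_2=b_1^{C_2\lceil\kappa\rceil},\qquad V=b_1^2,\qquad U=b_2^2,\qquad A=U^2 .$$
This gives the stated bounds on $\log A$. Each vertex $i$ receives two registers $i^0,i^1$. The edges are as follows.

1. A *value edge* $(i^0,i^1)$ has one item per variable at $i$, equal to $U$ times its coefficient in $\omega_i$. We add $V$ to the item of $z$ and use offset $-V$.
2. A *check edge* $(i^0,i^1)$ has as items $U$ times the generators of the box that requires all clause digits to be satisfying.
3. For each layout edge $ij$, there is an edge $(i^0,j^0)$ with no items.
4. For each layout edge $ij$, there is an edge $(i^1,j^1)$. Its items are $U$ times the generators of the box that requires the field of $ij$ to vanish.

All other offsets are zero, and unconstrained digits range over $[-8,8]$. The tour starts at some register $i^0$.

The network has bounded degree, and $n_0=O(wD)$. For large $C_1$ and $C_2$, we have $V\le U/100$, and all items exceed $b_2$. The absolute values of the items and offsets in one tour sum to at most $A/100$. The errors in Lemma 3 are at most $b^2/100$ for $b\in\{b_1,b_2\}$.

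**The instance.** Draw $y\sim q$, and choose a tour and a vertex uniformly. Consider the jump for $z$ in the forward traversal of that vertex's value edge. Let $t$ be the time just before this block, let $t'$ be its last time, and put $h=U/4$. The rounded series can be sampled to total variation $0.01$ in time polynomial in $N$.

**Sound vertices.** Fix $b\in\{b_1,b_2\}$, a posterior draw and a tour. Call $i$ *sound* if every edge at $i^0$ or $i^1$ is clean. Each fault makes only $O(1)$ vertices unsound.

At a sound vertex, the bits on the value edge give an assignment. Write $\omega_i$ for its word and $z_i$ for its value of $z$. By Lemma 3, $x_{i^1}-x_{i^0}$ is within $b^2/100$ of both
$$U\omega_i-V(1-z_i)\qquad\text{and}\qquad U\omega',$$
for some $\omega'$ in the check box. This has four consequences.

(a) We have $\omega_i=\omega'$. So the assignment satisfies the augmented clauses with home $i$.

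(b) If $b=b_1$, then $V(1-z_i)\le V/50$. So $z_i=1$.

(c) Adjacent sound vertices agree on their shared variables. Indeed, edges 3 and 4 show that $U(\omega_j-\omega_i)$ is within $V+4b^2/100<U$ of $U\omega''$, for some $\omega''$ in the box of edge 4. Thus $\omega_j-\omega_i=\omega''$. The digits on the two sides differ by at most 16, so they agree.

(d) If the queried vertex is sound, then $|T_{t'}-T_t|\ge2h$ when $z_i=1$, and $|T_{t'}-T_t|\le h$ when $z_i=0$.

**Satisfiable formulas.** Take a satisfying assignment and set $z=1$. Then $x_{i^0}=0$ and $x_{i^1}=U\omega_i$ solve every equation (1) for suitable bits. Use the same bits in both directions, and build an exact decomposition as follows.

Set season $r$ to $-x_r$ in the first cycle of the first block. If $\chi_a=1$, explain the jump by kinks $a,-a$ at the last two times of its sixth cycle. If $\chi_a=0$, use steps $a,a$ in seasons 1 and 2 of its seventh cycle. At the $j$th reading $T^\circ=\rho_j+x_{r_j}$, so all targets are met.

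Here $W/W^\circ\le16^nA^{4w}\le k^{Cn}$. Apply (2) with $b=b_1$ and $f=\lceil\eta Jw\rceil$. Its right side is at most
$$k^{CJwD}\,k^{-C_1\eta JwD/2}\le\eta$$
for large $C_1$.

With fewer than $f$ faults, all but a fraction $C\eta$ of the tour–vertex pairs are sound. By (b) and (d), the expected posterior probability that $|T_{t'}-T_t|<2h$ is at most $C\eta$.

**Unsatisfiable formulas.** Build an exact decomposition by explaining every jump with steps and leaving all registers at zero. The reading target changes $2w$ times per tour, by $\pm V$ each time. In each such reading, move the trend by that amount with two kinks at the end of the first cycle. Compensate with steps in seasons 1 and 2 of the second cycle.

Here $W/W^\circ\le16^n(1+V)^{16wJ}$. Apply (2) with $b=b_2$ and $f=\lceil\eta Jw/\kappa\rceil$. Its right side is at most
$$b_1^{CJw}\,b_1^{-C_2\eta Jw/2}\le\eta$$
for large $C_2$.

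Consider a tour with $f'$ faults. All but $O(f')$ vertices lie in one connected set $G$ of sound vertices. By (c), $z_i$ is constant on $G$.

Suppose $G$ is nonempty and this constant is 1. Every variable whose set lies in $G$ has a single value, by (c). By (a), every original clause made of such variables is satisfied. There are only $O(Df')$ other clauses. Hence $\gamma m\le CDf'$, which gives $C\kappa f'/w\ge1$.

In every case, then, the fraction of vertices that are not sound with $z_i=0$ is at most $C\kappa f'/w$. Average over tours and use (d). The expected posterior probability that $|T_{t'}-T_t|>h$ is at most $C\eta$.

**Conclusion.** In both cases the constant in $C\eta$ does not depend on $C_1$ or $C_2$. Choose $\eta$ so that $C\eta\le10^{-4}$. By Markov's inequality, the required posterior probability is at least $0.99$ for a fraction at least $0.99$ of the instances. Allowing for the sampling error gives $0.98$. The argument used only (2) and $\mathcal F$, so it also covers the truncated and unrounded posteriors. ∎

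### A.5 Proof of Corollary 1.3

Let $\alpha=\min(1/3,\beta/2)$, and let $w=2^p$ be the largest power of two at most $m^\alpha$. Use the de Bruijn graph on binary strings of length $p$, in which strings are adjacent if they differ by a one-place shift. Its degree is at most four.

Give each variable and each clause an independent uniform address. For each occurrence of a variable in a clause, take the walk of $p$ shifts from the variable's address to the clause's. A variable's set is the union of its walks, and a clause's home is its address.

Each vertex on a walk is uniformly distributed. So the number of walks through a given vertex has mean at most $d=3m(p+1)/w$. Each walk is independent of all but $O(1)$ others, so the variance is $O(d)$. By Chebyshev's inequality and a union bound, the layout has depth $D=\lceil2d\rceil$ except with probability $O(w^2/m)=o(1)$.

Apply Theorem 1 with $k=2w+2$ and $J=A^7$. Then $|y_t|\le A^7\le N$, and
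$$m^{2/3}\le D\le\log N\le C\,\frac{m\log^3k}{k}.$$
In particular, $k\le(\log N)^\beta$ for large $m$.

An algorithm with time $N^{O(k^{1-\varepsilon})}$ would decide gap formulas in time $\exp\{O(m^{1-\alpha\varepsilon}\log^3m)\}$, including the reduction. Since $m\le m_0(\log m_0)^{O(1)}$, this contradicts randomized Weak ETH. ∎

### A.6 Proof of Theorem 2

Use as coordinates the seven hyperparameters, the innovations, the $\zeta_t$, and $\ell_t=\log(\sigma_y\nu_t)$. The truncation region is a product of intervals. Divide each interval into cells of length between $\delta/2$ and $\delta$. Represent each innovation cell by a multiple of $\delta$ within distance $\delta$ of all its points, and every other cell by its midpoint.

Passing to representatives changes $T_t$, $S_t$ and $\zeta_t$ by $O(N^2\delta)$. On the truncation region, the logarithms of the AR(1) densities and of the observation probabilities have Lipschitz constants $(N\Lambda)^{O(1)}$.

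The log density of $C^+(0,\lambda)$ is 1-Lipschitz in $\log\lambda$. This property passes to mixtures, and so to the conditional priors of the innovations and outliers.

It follows that, up to a factor $\exp\{\pm(N\Lambda)^{C}\delta\}$, the unnormalized posterior mass of a product cell is the product of:

1. the prior mass of its hyperparameter cell;
2. the prior probabilities of its innovation and outlier cells, at the representative hyperparameters;
3. the AR(1) densities times the cell lengths, and the observation probabilities, at the representatives.

Take $\delta=\varepsilon/(N\Lambda)^{C'}$ with $C'$ large. Each factor is an integral of bounded dimension, and quadrature computes it to relative error $c\varepsilon/N$ in time $(N\Lambda/\varepsilon)^{O(1)}$. After normalization, the resulting law on cells is within total variation $\varepsilon$ of the posterior law on cells.

For each hyperparameter cell, these weights define a hidden Markov model with state
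$$(T_t,\,T_{t-1},\,S_t,\dots,S_{t-k+1},\,\ell_t).$$
Each coordinate takes $(N\Lambda/\varepsilon)^{O(1)}$ values, and there are $(N\Lambda/\varepsilon)^{O(1)}$ hyperparameter cells. Compute the total weight of each hyperparameter cell by forward recursion, choose one in proportion to its weight, and sample the states backward. This takes time $(N\Lambda/\varepsilon)^{O(k)}$ and gives the required coupling. ∎
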